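\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\bbP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{Average-Cost Optimal Control of Random Switched Boolean Control Networks with a Fixed Action Set: Polynomial Time in the Ordered Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact methods for the average-cost optimal control of a switched Boolean control network with $n$ nodes can take time exponential in $n$. This study shows that typical networks in the ordered phase escape this explosion. We consider random networks of Kauffman's type. The in-degree and the set of actions (pairs of a control input and a switching signal) are fixed, regulators are chosen uniformly, and the nodes draw their rules independently from a law that is invariant under negating an argument. Suppose that each action $a$ has average sensitivity $0<\lambda_a<1$, and let $D$ solve Moran's equation $\sum_a\lambda_a^D=1$. First, we prove that with high probability at most $n^{D+o(1)}$ of the $2^n$ states can be reached from a prescribed initial state, by action sequences of any length. An exactly optimal feedback law can therefore be computed with polynomially many operations and evaluations of the cost and constraints. Then, under a separation condition on the actions, we prove that the exponent $D$ is exact and that $n^{D-o(1)}$ evaluations of a black-box cost are necessary. Finally, under the same condition, the reachable set is shown to be superpolynomial if one action has sensitivity below one and another does not, and also for Kauffman's critical two-input networks.
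\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{auffman} introduced Boolean networks as a model of gene regulation in which every gene is on or off and responds to a few regulators \cite{kauffman}. External inputs, such as drugs, turn the model into a Boolean control network. If the controller may also choose among several subsystems, one obtains a switched Boolean control network (SBCN). The algebraic state-space representation \cite{cheng} has produced a rich control theory for these systems, in terms of matrices indexed by the $N:=2^n$ states of an $n$-node network.

Infinite-horizon optimal control with average cost has been treated by cycle enumeration \cite{zhao}, value iteration \cite{fornasini}, a Floyd-like recursion \cite{li}, and policy iteration \cite{wu}. Gao, Sun, Xiang, Qin, and Lee \cite{gao} reduced it to a minimum mean cycle problem on the set $\cR(x_0)$ of states reachable from the initial state. With Karp's algorithm \cite{karp} they obtained the bound $O(zMN^2)$ for $z$ subsystems and $M$ input values.

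All these bounds are exponential in $n$, and no faster cycle algorithm can change this as long as the graph has $N$ vertices. Control of general networks is NP-hard, with polynomial algorithms known for tree-structured wiring \cite{akutsu}. Accordingly, optimal control of very large networks is left as an open problem in \cite{gao}. That paper also contains a clue. Only 468 of the 65536 states of its leukemia benchmark are reachable, and its authors observe that $|\cR(x_0)|\ll N$ is usual for large networks with few inputs. We ask when this observation is true, and how small the reachable set then is.

The standard meaning of a typical gene network is given by Kauffman's random ensembles. They have an ordered and a chaotic phase \cite{derrida}, according to whether the average sensitivity $\lambda$ of a rule is below or above one \cite{shmulevich}, and there is evidence that cells are ordered or critical \cite{cells}. Rigorous results describe frozen nodes and limit cycles of autonomous networks \cite{luczak,lynch} and the short-term spread of a perturbation \cite{seshadhri}. Fixed points are studied in the recent work \cite{marcus}. Input-driven binary networks have been analyzed by mean-field methods \cite{bertschinger,busing}. These works do not bound the set of states that a controller can reach with knowledge of the network and unlimited time, and we know of no earlier polynomial bound of this kind.

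The answer can be guessed from fractal geometry. An ordered action $a$ shrinks Hamming distances by a factor of about $\lambda_a$ on average, and the network resolves relative distances down to $1/n$. The attractor of a well-separated system of similarities with ratios $\lambda_a$ has about $n^D$ points at that resolution, where $\sum_a\lambda_a^D=1$ \cite{moran,hutchinson}. Ti\v{n}o and Hammer \cite{tino} used this picture to bound the dimension of the state sets of contractive recurrent neural networks, and theirs is the closest earlier idea. A Boolean network, however, is not a contraction. It reuses the same rules at every step, the controller may choose actions that keep a perturbation alive, and each independent surviving bit can double the number of states. The main work of this paper is to show that only $o(\log n)$ bits survive past the natural time scale, simultaneously for all action sequences.

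The contributions are as follows. They hold with high probability for the ensembles of Definition \ref{def:ens}, in which the in-degree and the action set are fixed. (i) If all $\lambda_a<1$, then $|\cR(x_0)|\le n^{D+o(1)}$ for a prescribed $x_0$. For \emph{forcing} ensembles this holds for all $x_0$ at once (Theorem \ref{thm:upper}). (ii) If the actions are also \emph{separated}, the exponent $D$ is exact (Theorem \ref{thm:lower}). (iii) For separated ensembles that have an action with $\lambda_a<1$ or are forcing, the reachable set is polynomial if and only if all $\lambda_a<1$ (Theorem \ref{thm:threshold}). (iv) If all $\lambda_a<1$, the optimal control problem is solved exactly in polynomial time with $n^{D+o(1)}$ evaluations of the cost. For separated ensembles and black-box costs, this number of evaluations is optimal (Theorem \ref{thm:control}).

Section \ref{sec:pre} defines the ensembles, and Section \ref{sec:problem} states the control problem. Section \ref{sec:local} approximates all trajectories by local computations. The upper and lower bounds on the reachable set are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:control} applies them to optimal control, Section \ref{sec:compare} compares the result with existing methods, and Section \ref{sec:conclusion} concludes.

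\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[n]:=\{1,\dots,n\}$ and $L:=\ln n$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. Implied constants may depend on the ensemble and on other fixed parameters, but never on $n$ or on an action sequence. Graphs are directed and may have loops and parallel edges. Their components, and the property of being a tree, are understood in the undirected sense.

\subsection{Random SBCNs}
Consider $m$ binary inputs and $z$ subsystems, and put $M:=2^m$. An \emph{action} is a pair $a=(u,\sigma)$ in $A:=\{0,1\}^m\times[z]$. We assume $|A|=zM\ge2$. Node $i$ has regulators $\rho_i(1),\dots,\rho_i(K)\in[n]$ and a rule $f_i^a:\{0,1\}^K\to\{0,1\}$ for each action. Action $a$ maps the state $x\in\{0,1\}^n$ to $F_a(x)$, where
\begin{equation}\label{eq:sbcn}
F_a(x)(i)=f_i^a\big(x(\rho_i(1)),\dots,x(\rho_i(K))\big).
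\end{equation}

\begin{definition}\label{def:ens}
An \emph{ensemble} consists of $A$, an integer $K\ge2$, and a probability law on tuples $(f^a)_{a\in A}$ of rules, none of which depends on $n$. The law of each $f^a$ must be invariant under negating any one argument, and $f^a$ must be nonconstant with positive probability. In the \emph{random SBCN}, all regulators are uniform on $[n]$, every node draws its tuple from the given law, and all these choices are independent. The network is drawn once and then kept fixed.
\end{definition}

The rules of one node under different actions may be correlated in any way. Subsystems with different wirings are included, since they may read different groups of arguments.

Let $\pi_k(a)$ be the probability that flipping argument $k$ changes $f^a(y)$. By the symmetry, it does not depend on $y$. The \emph{average sensitivity} of $a$ is
\[
\lambda_a:=\sum_{k=1}^K\pi_k(a)>0 .
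\]
For a finite word $v$ of actions, $\lambda(v)$ is the product of the sensitivities of its letters. Next, leave each argument of $f^a$ free with probability $\xi$, independently, and fix the others. Let $\varphi_a(\xi)$ be the probability that the resulting function is nonconstant. It does not depend on the fixed values.

\begin{definition}
An ensemble is
\begin{itemize}
\item \emph{ordered} if $\lambda_a<1$ for all $a$;
\item \emph{separated} if $0<\bbP(f^a(y)\ne f^{a'}(y'))<1$ for all $a\ne a'$ and all $y,y'\in\{0,1\}^K$;
\item \emph{forcing} if $\varphi_a(\xi)<\xi$ for all $a$ and all $\xi\in(0,1]$.
\end{itemize}
The \emph{dimension} of an ordered ensemble is the unique $D>0$ with
\begin{equation}\label{eq:moran}
\sum_{a\in A}\lambda_a^D=1 .
\end{equation}
\end{definition}

Forcing is the classical condition under which constant values propagate to almost all nodes \cite{flyvbjerg,samuelsson}.

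\begin{example}\label{ex:kauffman}
In Kauffman's ensemble, $f^a$ reads $k$ of the arguments. All table entries of all actions are independent, and those of $f^a$ equal one with probability $p_a\in(0,1)$. This ensemble is separated, and $\lambda_a=2kp_a(1-p_a)$. For $k=2$ it is also forcing, because $\lambda_a\le1$ and $\varphi_a(\xi)=\lambda_a\xi-2p_a^2(1-p_a)^2\xi^2$.

If instead each $f^a$ is a conjunction of three literals with random signs, then $\lambda_a=3/4$ and $\varphi_a(1)=1$. Thus an ordered ensemble need not be forcing.
\end{example}

\subsection{Walks and Chains}
The \emph{wiring graph} has an edge $(i,k)$ from $i$ to $\rho_i(k)$ for each node $i$ and each \emph{slot} $k\in[K]$. Its walks therefore run backward in time. The \emph{side regulators} of $(i,k)$ are the $\rho_i(k')$ with $k'\ne k$. The \emph{trace} of a walk is the graph formed by its edges, and a union of walks means the union of their traces. The \emph{excess} of a graph is $\ex(H):=|E(H)|-|V(H)|$.

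In a union of walks, call a vertex \emph{special} if it is an end of one of the walks, or if its in-degree or out-degree is not one. Cutting at the special vertices divides the edges into \emph{chains}. Each of the walks is a concatenation of whole chains.

\begin{lemma}\label{lem:chains}
A union of at most $q$ walks with excess at most $c\ge0$ has at most $5q+3c$ chains. Up to isomorphism, there are $L^{O(q+c)}$ such graphs with at most $L^2$ edges, counted together with their division into chains.
\end{lemma}
\begin{IEEEproof}
Only the start of a walk can have in-degree zero. Hence the positive parts of the numbers $\mathrm{indeg}-1$ sum to at most $c+q$, and the same holds for out-degrees. There are thus at most $4q+2c$ special vertices. Their out-degrees sum to at most $5q+3c$, and this sum is the number of chains. The graph is specified by the two ends and the length of each chain.
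\end{IEEEproof}

The next lemma is the usual sparsity property of random graphs.

\begin{lemma}\label{lem:sparse}
For every $C_0$ there is an integer $C_1\ge1$ such that w.h.p.\ the wiring graph has the following properties.
\begin{enumerate}
\item[(a)] Every union of at most four walks with at most $L^{0.97}$ edges has excess at most zero.
\item[(b)] Every union of at most two walks of length at most $C_0L$ has excess less than $C_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The expected number of copies of a graph $H$ is at most $n^{-\ex(H)}K^{|E(H)|}$. Removing the last step of a walk lowers the excess by at most one. A violation therefore yields a union with excess exactly $1$ in (a), or exactly $C_1$ in (b). By Lemma \ref{lem:chains}, the expected numbers of these are at most $n^{-1+o(1)}$ and $n^{-C_1+2C_0\ln K+o(1)}$.
\end{IEEEproof}

\section{Problem Formulation}\label{sec:problem}

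An action sequence $w=(w_1,w_2,\dots)$ generates the trajectory $x_t=F_{w_t}(x_{t-1})$.

\begin{problem}\label{prob}
Given the SBCN \eqref{eq:sbcn}, an initial state $x_0$, a stage cost $g:\{0,1\}^n\times A\to\mathbb R$, a set $C_x\ni x_0$ of allowed states, and sets $C_A(x)\subseteq A$ of allowed actions, minimize
\[
J(w)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}g(x_{t-1},w_t)
\]
subject to $x_t\in C_x$ and $w_t\in C_A(x_{t-1})$ for all $t\ge1$.
\end{problem}

The network is given by its regulators and truth tables. The cost and the constraints are accessed by evaluation, and they may depend on the network in any way.

Let $\cR(x_0)$ be the set of states reachable from $x_0$ when the constraints are ignored. A state is \emph{recurrent} if some nonempty action sequence leads from it back to itself. The \emph{optimal state transition graph} (OSTG) of \cite{gao} has as vertices the states reachable under the constraints. Each allowed transition is an edge, weighted by the cheapest allowed action that performs it. Its vertex set is contained in $\cR(x_0)$.

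\begin{lemma}[{\cite[Theorems 1 and 2]{gao}}]\label{lem:gao}
If Problem \ref{prob} is feasible, its optimal value is the minimum mean weight of a cycle in the OSTG. It is attained by the state feedback that uses the cheapest actions to follow a simple path to a simple minimum mean cycle and then to repeat that cycle.
\end{lemma}

\section{Local Approximation of Trajectories}\label{sec:local}

\subsection{Background and Marks}
We add a dummy letter $\ast$, where $F_\ast$ is the constant map with value $x_0$ and $\lambda_\ast:=0$. Every action sequence is extended by $w_t=\ast$ for $t\le0$, and the result is called a \emph{word}. We shift the origin of time when this is convenient. Put
\[
r:=\lceil L^{0.6}\rceil ,\qquad b_t:=F_{w_t}\circ\dots\circ F_{w_{t-r+1}}(0,\dots,0).
\]
We call $b_t$ the \emph{background}. It uses only the last $r$ letters. Note that $K^{O(r)}=n^{o(1)}$.

The edge $(i,k)$ is \emph{sensitive at time $t$} if $f_i^{w_t}$ depends on argument $k$ when its other arguments are read from $b_{t-1}$. A walk of length $h$ \emph{launched at time $t$} uses its edges at times $t,t-1,\dots,t-h+1$ and ends at time $t-h$. It is sensitive if each edge is sensitive when it is used.

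In the \emph{tree model}, the wiring graph is replaced by the infinite $K$-ary tree, with independent rule tuples. The constant values of $F_\ast$ on the tree are arbitrary. In this model an edge with slot $k$ is sensitive at time $t$ with probability $\pi_k(w_t)$, whatever the rules below its tail are. The following is the basic estimate of the annealed theory \cite{derrida}.

\begin{lemma}\label{lem:tree}
In the tree model, take two states in which the value of each node depends only on the rules in its own subtree. After a finite word $v$ is applied to both, they differ at the root with probability at most $\lambda(v)$.
\end{lemma}
\begin{IEEEproof}
Let $a$ be the last letter. The rule of the root is independent of its two argument vectors $y,y'$. Changing one argument at a time shows that the outputs differ with conditional probability at most $\sum_{k:y_k\ne y'_k}\pi_k(a)$. Take expectations and use induction on the length of $v$.
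\end{IEEEproof}

The true state depends on the whole past. We want a local test that detects every node at which it can differ from the background.

\begin{definition}
A \emph{marking} for a class of words declares certain pairs $(i,t)$ \emph{marked}. The decision depends only on the letters $w_{t-2r+1},\dots,w_t$ and on the wiring and rules within distance $2r$ from $i$. We require the following.
\begin{enumerate}
\item[(M1)] In the tree model the root is marked with probability at most $\eta=o(1)$, uniformly over words in the class and over times.
\item[(M2)] If a sensitive walk of length $r$ is launched from $i$ at time $t$, then $(i,t)$ is marked.
\item[(M3)] W.h.p., for all words in the class simultaneously, $x_t(i)=b_t(i)$ whenever $(i,t)$ is unmarked.
\end{enumerate}
\end{definition}

\subsection{Existence of Markings}
Fix $\beta\ge1$ and $0<\theta<1$. A word is \emph{$(\beta,\theta)$-contracting} if $\lambda(v)\le\beta\theta^{|v|}$ for each of its finite subwords $v$ of consecutive letters. In an ordered ensemble every word is $(1,\max_a\lambda_a)$-contracting.

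\begin{proposition}\label{prop:mark}
If $x_0$ is chosen independently of the network, the class of $(\beta,\theta)$-contracting words has a marking.
\end{proposition}
\begin{IEEEproof}
Put $B:=\lfloor\sqrt L\rfloor$. Call $(i,t)$ a \emph{seed} if $b_t(i)\ne F_{w_t}(b_{t-1})(i)$. The two sides result from applying the same $r$ letters to two states. By Lemma \ref{lem:tree}, a seed has probability at most $\beta\theta^r$ in the tree model.

Mark $(i,t)$ if some walk launched from $i$ at time $t$ has both of these properties:
\begin{itemize}
\item it has length $r$, or it is shorter (possibly empty) and ends in a seed;
\item at most $B$ distinct nodes are tails of its nonsensitive steps.
\end{itemize}
Locality and (M2) are immediate.

For (M1), fix the length $h$ and a set of at most $B$ exempt steps. There are at most $(r+1)^{B+1}$ choices. For a given sequence of slots, the sensitivities of the other steps and the seed event involve disjoint parts of the tree, so they are independent. Now sum over the slots. An exempt step contributes $K$, and any other step, at time $s$, contributes $\lambda_{w_s}$. The other steps form at most $B+1$ runs. Since $B\ln r=o(r)$, we may take
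\[
\eta=(r+1)^{B+1}K^B\beta^{B+2}\theta^{r-B}=e^{-\Omega(r)} .
\]

For (M3), call a step taken at time $s$ \emph{exposed} if one of its side regulators is marked at time $s-1$. We claim that w.h.p., for every word in the class and every walk of length at most $r$, at most $B$ distinct nodes are tails of exposed steps.

Condition on a wiring that satisfies Lemma \ref{lem:sparse}(a). Fix the walk, the at most $3r+1$ relevant letters, and $B+1$ steps with distinct tails, together with a side edge at each of these steps. There are $e^{L+O(r)}$ choices. Let $H$ be the trace of the walk. Let $G$ consist of all edges whose tails are within distance $3r$ from its start. Then $\ex(G)\le0$. Otherwise two edges would lie outside a breadth-first tree of $G$, and together with the tree paths to their ends they would violate Lemma \ref{lem:sparse}(a).

Extend a spanning out-tree of $H$, rooted at the start, to a spanning out-tree of $G$. At most one edge $e_0$ of $G$ lies outside it. Since $\ex(H)\le0$, at most one vertex of $H$ has out-degree above one, so at most one chosen side edge lies in $H$. The chosen side edges that are neither in $H$ nor equal to $e_0$ lead to pairwise disjoint subtrees that avoid $H$. At most one chosen side edge equals $e_0$ or leads to the subtree containing the tail of $e_0$. Hence at least $B-1$ of the chosen side regulators have pairwise disjoint neighborhoods of depth $2r$ that are full $K$-ary trees. Their marks are independent, and all are present with probability at most $\eta^{B-1}=e^{-\Omega(L^{1.1})}$. A union bound proves the claim.

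Now call $(i,t)$ an \emph{error} if $x_t(i)\ne b_t(i)$. There are no errors at times $t\le0$. We show by induction on $t$ that all errors are marked. An error that is not a seed has a regulator in error at the previous time. Follow such regulators from $(i,t)$ until a seed is reached or $r$ steps are made. If one of these steps is not sensitive, a side regulator must be in error as well. It is marked by the induction hypothesis, so the step is exposed. By the claim, the walk shows that $(i,t)$ is marked.
\end{IEEEproof}

\begin{proposition}\label{prop:force}
In a forcing ensemble the class of all words has a marking for which (M3) holds surely and for every $x_0$.
\end{proposition}
\begin{IEEEproof}
Declare all nodes unknown at time $t-r$, and apply the next $r$ letters. At each step, a node is known if its rule is constant once its known arguments are substituted. Mark $(i,t)$ if $i$ is unknown at time $t$. Known values are correct for every state at time $t-r$. They therefore agree with both the true trajectory and the background, which gives (M3). For the same reason, a sensitive edge whose head is unknown has an unknown tail, which gives (M2).

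The function $\varphi:=\max_a\varphi_a$ is continuous and nondecreasing, and $\varphi(\xi)<\xi$ on $(0,1]$. In the tree model a node is unknown after $s$ steps with probability at most the iterate $\varphi^s(1)$, which tends to zero. This gives (M1).
\end{IEEEproof}

\section{Upper Bound on the Reachable Set}\label{sec:upper}

In this section the ensemble is ordered, and we use either of the two markings. Fix $\eps>0$. Fix $\gamma>0$ so small that
\[
\Lambda_a:=\lambda_a+K\gamma<1\qquad(a\in A\cup\{\ast\}).
\]
Define $\Lambda(v)$ multiplicatively, put $\bar\Lambda:=\max_a\Lambda_a$, and let $D_\gamma$ solve $\sum_{a\in A\cup\{\ast\}}\Lambda_a^{D_\gamma}=1$. Then $D_\gamma\to D$ as $\gamma\to0$.

\subsection{Windows and Tokens}
Following the standard construction for self-similar sets \cite{hutchinson}, let $\cS$ be the set of finite words $v$ over $A\cup\{\ast\}$ such that
\begin{equation}\label{eq:stop}
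\Lambda(v)\le n^{-1-\eps}
\end{equation}
and no proper suffix of $v$ satisfies \eqref{eq:stop}. Their lengths lie in $[L/C_0,C_0L]$ for a constant $C_0$. Every left-infinite word has exactly one suffix in $\cS$. Drawing its letters independently with probabilities $\Lambda_a^{D_\gamma}$ gives $\sum_{v\in\cS}\Lambda(v)^{D_\gamma}=1$. Hence $|\cS|=O(n^{(1+\eps)D_\gamma})$.

A \emph{window} is a word $v=w_1\cdots w_T\in\cS$ together with $2r$ preceding letters. The number of windows is at most
\begin{equation}\label{eq:windows}
n^{(1+\eps)D_\gamma+o(1)} .
\end{equation}
We must bound the number of final states of the words that end in a given window. If the window contains $\ast$, there is at most one. Until the proof of Theorem \ref{thm:upper}, we consider only windows without $\ast$.

An edge is \emph{open at time $t$} if it is sensitive at time $t$, or if one of its side regulators is marked at time $t-1$. This depends on the word only through the \emph{context} $(w_{t-2r},\dots,w_t)$. A \emph{token} of a window is a walk of length $T$, launched at time $T$, whose edges are open when they are used. Tokens are \emph{disjoint} if no two are at the same node at the same time. Disjoint tokens may still use the same edge at different times.

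\begin{lemma}\label{lem:cut}
Suppose that the event in (M3) holds. If a window has at most $k$ disjoint tokens, the words ending in it lead to at most $2^k$ states.
\end{lemma}
\begin{IEEEproof}
Form the graph on $[n]\times\{0,\dots,T\}$ whose arcs are the open edges, each joining time $t$ to time $t-1$. By Menger's theorem, some set $Z$ of at most $k$ vertices meets every token.

Take two trajectories that end in the window. They have the same background and the same marks at times $0,\dots,T$. If they differ at $(i,t)$ with $t\ge1$, they differ at some regulator of $i$ at time $t-1$. The edge to this regulator is open. Indeed, if no side regulator is marked, all other arguments have their background values in both trajectories, and the edge is sensitive. A difference at time $T$ can thus be followed back along a token, and so it produces a difference on $Z$. Hence the values on $Z$ determine the final state.
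\end{IEEEproof}

\begin{remark}
A union bound cannot exclude tokens altogether. In the tree model, the expected number of sensitive walks of length $t$ from the root, summed over the last $t$ letters, is $(\sum_a\lambda_a)^t$. This grows whenever $D>1$.
\end{remark}

\subsection{Counting Patterns}
A \emph{pattern} is a graph $H$ with at most $L^2$ edges and no isolated vertices, in which some edges are labelled by contexts. The tail of a labelled edge must have out-degree one in $H$. An \emph{open copy} of $H$ is a copy in the wiring graph in which each labelled edge is open in its context. Write $a(e)$ for the last letter of the label of $e$.

\begin{lemma}\label{lem:pattern}
For large $n$, the expected number of open copies of a pattern $H$ with $j$ unlabelled edges is at most
\[
\Phi(H):=n^{-\ex(H)}K^{j}\prod_{e\ \mathrm{labelled}}\Lambda_{a(e)} .
\]
\end{lemma}
\begin{IEEEproof}
Choose the images of the vertices, in at most $n^{|V(H)|}$ ways, and the slots of the edges. The required wiring has probability $n^{-|E(H)|}$. Condition on it, and declare the image nodes \emph{seen}.

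Process the labelled edges one by one. For the edge $(i,k)$, reveal its side regulators and the wiring to depth $2r$ below them. Each node reached becomes seen, and we stop as soon as a node is reached that was already seen. The other slots of $i$ were not revealed earlier, because $i$ has out-degree one in $H$ and earlier searches stop at $i$. Only $n^{o(1)}$ nodes are ever seen, so the search is stopped with conditional probability at most $n^{-1+o(1)}$.

If it is not stopped, reveal the rules of $i$ and of the newly seen nodes. None of them was revealed before, and these nodes form a tree. By (M1), the edge is then open with conditional probability at most $\pi_k(a(e))+K\eta$. So, given the past, the event that the search stops or the edge is open has probability at most $\pi_k(a(e))+\gamma$. Multiply these bounds and sum over the slots.
\end{IEEEproof}

\subsection{Few Tokens Survive}
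The danger is a long path along which many tokens travel one behind another, as in a delay line. Such a path is only polynomially unlikely for each window, which does not offset \eqref{eq:windows}. The key observation is that its edges are then open at many different times. A small sample of the contexts already certifies that almost all of them are open, and the union bound can be taken over the sample instead of the window.

\begin{proposition}\label{prop:tokens}
W.h.p.\ every window has fewer than $L^{0.96}$ disjoint tokens.
\end{proposition}
\begin{IEEEproof}
Assume the properties in Lemma \ref{lem:sparse}. Put $\ell:=\lceil L^{0.95}\rceil$ and $q:=\lceil L^{0.8}\rceil$. A token is \emph{small} if its trace has at most $\ell$ edges, and \emph{large} otherwise.

\emph{Step 1: for a large constant $C_2$, w.h.p.\ no window has $C_2\ell$ disjoint small tokens.}
A small token repeats a vertex, so by Lemma \ref{lem:sparse}(a) its trace has exactly one cycle. All other edges are bridges and are used once. The token therefore runs around this cycle at all times except for at most $\ell$ initial and $\ell$ final steps. In particular, it makes a full turn starting at time $t_0:=\lfloor T/2\rfloor$. Distinct cycles of length at most $\ell$ are vertex-disjoint, again by Lemma \ref{lem:sparse}(a).

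Disjoint tokens occupy distinct nodes at time $t_0$. Hence $C_2\ell$ disjoint small tokens provide a family of disjoint cycles of total length $s\in[C_2\ell,(C_2+1)\ell]$. Label each cycle by the contexts of one turn starting at $t_0$. The resulting pattern has an open copy, and $\Phi\le\bar\Lambda^s$. It is specified by a partition of the integer $s$ and by $\ell+2r$ letters. The probability of any such copy is at most
\[
\sum_{s\ge C_2\ell}e^{O(\sqrt s)}|A|^{\ell+2r}\bar\Lambda^s ,
\]
which is $o(1)$ when $C_2$ is large.

\emph{Step 2: for a large constant $C_3$, w.h.p.\ every union of at most $q$ tokens of one window has at most $C_3L$ edges.}
Otherwise we can discard tokens to obtain a union $H$ with $s$ edges, where $C_3L<s\le(C_3+C_0)L$. Let $c\ge0$ be the total excess of the components of $H$ that are not trees. In each tree component, select one token. It is a path with $T$ distinct edges. Give each chain the times of one traversal by a token, using a selected token whenever possible. Leave the first edge of each chain unlabelled, and label the other edges by the contexts at their times.

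By Lemma \ref{lem:chains} there are $O(q+c)$ unlabelled edges. Counting them as if they were labelled changes $\Phi(H)$ by a factor $e^{O(q+c)}$. A tree component contributes a factor $n$. Together with its selected token, this gives $n\Lambda(v)\le n^{-\eps}\le e^{-\eps T/C_0}$ by \eqref{eq:stop}. Every other edge contributes at most $\bar\Lambda$. With $\delta:=\min\{\eps/C_0,-\ln\bar\Lambda\}$ we obtain
\[
\Phi(H)\le n^{-c}e^{-\delta s+O(q+c)} .
\]
For a given window and a given $c$, there are $L^{O(q+c)}$ such patterns, since one time per chain determines the labels. Sum over $c\ge0$ and over the windows. As $q\ln L=o(L)$, the total is at most $n^{(1+\eps)D_\gamma-\delta C_3+o(1)}$, which is $o(1)$ when $C_3$ is large.

\emph{Step 3: w.h.p.\ no window has $q$ disjoint large tokens.}
Suppose that one does, and that the conclusion of Step 2 holds. For each of these tokens $P$ and each edge $e$ of its trace, let $t(P,e)$ be the time at which the walk $P$ first uses $e$. Call the letter $w_{t(P,e)}$ the \emph{color} that $P$ gives to $e$. A pair of an edge and a color is \emph{rare} if fewer than $L^{0.7}$ of the $q$ tokens give that color to that edge.

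At most $|A|C_3L^{1.7}$ pairs $(P,e)$ have a rare color. So we can fix a token $P$, with trace $H$, that gives a rare color to only $O(L^{0.9})$ edges. For any other edge $e$ of $H$, consider the times $t(P',e)$ of the tokens $P'$ that give it the same color as $P$. These times are distinct, because the tokens are disjoint. They form a subset of $[T]$ of size at least $L^{0.7}$. There are at most $T$ such subsets, and $\lceil TL^{-0.7}\ln(2T)\rceil$ random times miss a given one with probability at most $1/(2T)$. Hence some $\cT\subseteq[T]$ with $|\cT|=O(L^{0.3}\ln L)$ meets all of them.

We now label $H$. For an edge $e$ whose tail has out-degree one in $H$, consider all times $t\in\cT$ of the form $t(P',e)$. Take the least of those that minimize $\Lambda_{w_t}$, and label $e$ by the context at that time. If there is no such time, or if the tail has larger out-degree, leave $e$ unlabelled. The pattern $H$ has an open copy. By Lemmas \ref{lem:chains} and \ref{lem:sparse}(b), only $O(1)$ edges have tails of larger out-degree. So all but $O(L^{0.9})$ edges receive a label whose factor $\Lambda$ is at most that of their color under $P$. Therefore
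\[
\Phi(H)\le n^{-\ex(H)}e^{O(L^{0.9})}\prod_{e\in E(H)}\Lambda_{w_{t(P,e)}} .
\]
If $H$ is a tree, the product is $\Lambda(v)$, and $\Phi(H)\le n^{-\eps+o(1)}$. Otherwise $\ex(H)\ge0$, and the product is at most $\bar\Lambda^\ell$ because $P$ is large. In both cases, for large $n$,
\begin{equation}\label{eq:gain}
\Phi(H)\le\bar\Lambda^{\ell/2}.
\end{equation}

It remains to count the patterns that can arise in this way, over all windows together. For each $P'$, the union of $P$ and $P'$ has $O(1)$ chains, by Lemmas \ref{lem:chains} and \ref{lem:sparse}(b). A chain used by both tokens is determined within $H$ by its first edge and its length. The times $t(P',e)$ along it are consecutive. Hence the pattern is determined by
\begin{itemize}
\item the graph $H$, with $L^{O(1)}$ possibilities;
\item $O(q)$ triples of an edge, a length, and a time, with $L^{O(q)}$ possibilities;
\item the set $\cT$ and the contexts at its times, with $(L|A|^{2r+1})^{O(|\cT|)}$ possibilities.
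\end{itemize}
This gives $e^{O(L^{0.9}\ln L)}$ patterns in total. By Lemma \ref{lem:pattern}, the probability that one of them satisfies \eqref{eq:gain} and has an open copy is at most $e^{O(L^{0.9}\ln L)-\Omega(L^{0.95})}=o(1)$.

By Steps 1 and 3, w.h.p.\ each window has fewer than $C_2\ell+q<L^{0.96}$ disjoint tokens.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Consider an ordered ensemble of dimension $D$, and let $\eps>0$. If $x_0$ is chosen independently of the network, then w.h.p.
\[
|\cR(x_0)|\le n^{D+\eps}.
\]
If the ensemble is also forcing, then w.h.p.\ this holds for all $2^n$ initial states simultaneously.
\end{theorem}
\begin{IEEEproof}
Use the marking of Proposition \ref{prop:mark}. By Lemma \ref{lem:cut} and Proposition \ref{prop:tokens}, w.h.p.\ each window accounts for at most $2^{L^{0.96}}=n^{o(1)}$ states. By \eqref{eq:windows}, $|\cR(x_0)|\le n^{(1+\eps)D_\gamma+o(1)}$. Since $\eps$ and $\gamma$ can be arbitrarily small, the first statement follows.

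For the second, use the marking of Proposition \ref{prop:force}. Then (M3) holds for every $x_0$. Proposition \ref{prop:tokens} concerns only windows without $\ast$, so its event does not involve $x_0$.
\end{IEEEproof}

\begin{remark}
The proof of the first statement uses only two facts about the rules: they are independent across nodes and of the wiring, and flipping argument $k$ at any given point changes a rule with probability at most $\pi_k(a)$. The statement thus remains true if the rule $f$ at some prescribed nodes is replaced by $f\land u_j$ or $f\lor u_j$, as in the benchmark of \cite{gao}. Here $u_j$ must be among the $m$ inputs counted in \eqref{eq:moran}. We do not claim that $D$ is exact for inputs that act on single nodes.
\end{remark}

\section{Lower Bounds on the Reachable Set}\label{sec:lower}

\subsection{Distinguishing Two Words}

\begin{proposition}\label{prop:distinct}
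Consider a separated ensemble, an initial state independent of the network, and constants $C$ and $0<\eps<1$. Take the class of $(\beta,\theta)$-contracting words, or the class of all words if the ensemble is forcing. W.h.p.\ the following holds for all words $w,w'$ in the class, with time shifted so that both end at $\tau$, where $0\le\tau\le CL$. If neither has the letter $\ast$ at a time $t>-2r$, and
\[
w_0\ne w'_0,\quad w_1\cdots w_\tau=w_1'\cdots w_\tau'=v,\quad\lambda(v)\ge n^{-1+\eps},
\]
then their final states differ.
\end{proposition}
\begin{IEEEproof}
Use the marking of Proposition \ref{prop:mark} or \ref{prop:force}, and fix the two words. A \emph{witness} is a walk of length $\tau$, launched at time $\tau$, such that
\begin{itemize}
\item it is sensitive under $w$;
\item for its step at time $t$, every side regulator is unmarked at time $t-1$ under both words and has the same background value under both;
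\item its last node is unmarked at time $0$ under both words and has different background values under them.
\end{itemize}
By (M3), the two trajectories differ at the end of a witness, and this difference is passed on at every step up to time $\tau$. Only $n^{O(1)}$ choices of the relevant letters exist. It therefore suffices to show that a witness exists except with superpolynomially small probability.

We first work in the tree model. Let $d_s$ be the probability that the two backgrounds differ at a given node at time $s\ge0$. Then $d_s=0$ for $s\ge r$. By separation, $\kappa\le d_0\le1-\kappa$ for a constant $\kappa>0$. For $s<r$, both computations of the background pass through time $0$. At that time they agree at each of the $K^s$ nodes at depth $s$ with probability at least $\kappa$, independently. Hence $1-d_s\ge\kappa^{K^s}$. Moreover, $d_s\le\beta\theta^s$ by Lemma \ref{lem:tree}, or $d_s\le\varphi^s(1)$ in the forcing case. So $d_s\to0$ uniformly as $s\to\infty$.

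The conditions on a witness involve disjoint parts of the tree. Summing over the slots, the expected number of witnesses starting at the root is at least
\[
(\kappa-2\eta)\,\lambda(v)\prod_{s=0}^{\tau-1}(1-d_s-2\eta)^{K-1}\ge n^{-1+\eps-o(1)},
\]
where we used $\tau\le CL$, $\eta=o(1)$, and the bounds on $d_s$.

Consider the following search from the root. At a time $t>r$, inspect the neighborhood of depth $2r+1$ of the current node. If exactly one regulator is marked at time $t-1$ under $w$, move to it, and otherwise give up. At time $\min\{r,\tau\}$, inspect the neighborhood of depth $3r$. By (M2) and the definition of a witness, every witness follows the route of this search until time $\min\{r,\tau\}$. So there are at most $K^r$ witnesses, and if one exists the search sees everything needed to verify it. The search inspects $Q=n^{o(1)}$ nodes, and it succeeds with probability $p\ge n^{-1+\eps-o(1)}$.

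Now run the search $\lceil n^{1-\eps/2}\rceil$ times in the random network, from independent uniform starting nodes. Reveal wiring and rules only when they are inspected. Abandon a run if it reaches a node already met in that run or an earlier one. Until this happens, a run can be coupled with a search on a fresh tree whose vertices carry independent uniform names in $[n]$. Given the rules of that tree and all earlier runs, a name is repeated with probability $O(Q^2n^{-\eps/2})=o(1)$. Each run thus succeeds with conditional probability at least $p/2$. All runs fail with probability at most $\exp(-n^{\eps/2-o(1)})$.
\end{IEEEproof}

\subsection{The Exponent and the Threshold}

\begin{theorem}\label{thm:lower}
Consider an ordered and separated ensemble of dimension $D$, and let $x_0$ be independent of the network. For every $\eps>0$, w.h.p.\ $\cR(x_0)$ contains at least $n^{D-\eps}$ recurrent states. In particular,
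\[
\frac{\ln|\cR(x_0)|}{\ln n}\longrightarrow D\quad\text{in probability.}
\]
\end{theorem}
\begin{IEEEproof}
Let $0<\eps<1$. Let $\cS'$ consist of the words $v$ over $A$ that satisfy $\lambda(v)\le n^{-1+\eps}$ and have no proper suffix that does. Their lengths are $O(L)$. As before, $\sum_{v\in\cS'}\lambda(v)^D=1$, so $|\cS'|\ge n^{(1-\eps)D}$.

Apply $v\in\cS'$ repeatedly to $x_0$. The states obtained after whole repetitions are eventually periodic. So some recurrent state $y_v$ is reached by arbitrarily long repetitions of $v$. Of two distinct words in $\cS'$, neither is a suffix of the other. Their longest common suffix is therefore preceded by different letters, and its value of $\lambda$ exceeds $n^{-1+\eps}$. By Proposition \ref{prop:distinct}, w.h.p.\ all the $y_v$ are distinct. Since $\eps$ is arbitrary, this proves the first statement. The second follows with Theorem \ref{thm:upper}.
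\end{IEEEproof}

\begin{theorem}\label{thm:threshold}
Consider a separated ensemble that has an action with $\lambda_a<1$ or is forcing, and let $x_0$ be independent of the network. If the ensemble is not ordered, then for every constant $c$, w.h.p.\ $\cR(x_0)$ contains more than $n^c$ recurrent states. Hence, for these ensembles, $|\cR(x_0)|$ is w.h.p.\ polynomially bounded if and only if $\max_a\lambda_a<1$.
\end{theorem}
\begin{IEEEproof}
Suppose first that $\lambda_a<1\le\lambda_{a'}$. Fix $j\ge1$, and let $i\ge1$ be least with $\lambda_a^i\lambda_{a'}^j\le\lambda_a$. Then $\lambda_a^i\lambda_{a'}^j>\lambda_a^2$. A \emph{block} is an arrangement of $i$ letters $a$ and $j$ letters $a'$. There are at least $j+1$ blocks. Concatenations of blocks are $(\beta,\theta)$-contracting, with $\theta=\lambda_a^{1/(i+j)}$ and a constant $\beta$.

Consider all concatenations of $h:=\lfloor L/(8\ln(1/\lambda_a))\rfloor$ blocks. Every suffix $v$ of one of them has $\lambda(v)=\Omega(\lambda_a^{2h})$, which is at least $n^{-1/2}$ for large $n$. As in the proof of Theorem \ref{thm:lower}, repeating these words gives w.h.p.\ at least $(j+1)^h$ distinct recurrent states. This exceeds $n^c$ if $j$ is large.

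In the remaining case the ensemble is forcing and all $\lambda_a\ge1$. Apply the same argument to all words of length $\lceil(c+1)L/\ln2\rceil$, using the forcing case of Proposition \ref{prop:distinct}. The last statement follows with Theorem \ref{thm:upper}.
\end{IEEEproof}

\section{Optimal Control in Polynomial Time}\label{sec:control}

Algorithm \ref{alg} is the method of \cite{gao}, implemented so that no object of size $N$ is formed. Successors are computed from \eqref{eq:sbcn}, and visited states are kept in a binary trie. What is new is the bound on its running time.

\begin{algorithm}[htb]
\caption{Optimal state feedback from the update rules}\label{alg}
\begin{algorithmic}[1]
\State Insert $x_0$ into an empty trie and an empty queue
\While{the queue is not empty}
\State Remove a state $x$ from the queue
\ForAll{$a\in C_A(x)$ with $F_a(x)\in C_x$}
\State Record the edge $(x,F_a(x))$ with cost $g(x,a)$, keeping the cheapest action
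\State If $F_a(x)$ is new, insert it into the trie and the queue
\EndFor
\EndWhile
\State Find a simple minimum mean cycle; if there is no cycle, report infeasibility
\State Return the actions on this cycle and on a path with the fewest edges from $x_0$ to it
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:control}
Consider an ordered ensemble of dimension $D$, let $x_0$ be independent of the network, and let $\eps>0$. W.h.p.\ the network has the following properties.
\begin{enumerate}
\item For all costs and constraints, Algorithm \ref{alg} solves Problem \ref{prob} exactly. It makes at most $n^{D+\eps}$ evaluations of the cost and constraints, and at most $n^{\max\{D+1,2D\}+\eps}$ other arithmetic and logical operations.
\item If the costs are integers of absolute value at most $W\ge2$, a Las Vegas implementation uses $O(n^{D+1+\eps}\log W)$ expected word operations besides these evaluations.
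\item Suppose that the ensemble is separated and that there are no constraints. Take any algorithm that knows the network, accesses $g$ only by evaluation, and finds the optimal value with probability at least $2/3$ for every $\{0,1\}$-valued $g$. For some such $g$, it makes at least $n^{D-\eps}$ evaluations in expectation.
\end{enumerate}
For a forcing ensemble, 1) and 2) hold for all initial states simultaneously.
\end{theorem}
\begin{IEEEproof}
Correctness follows from Lemma \ref{lem:gao}. Put $R:=|\cR(x_0)|$. The OSTG has at most $R$ vertices and $|A|R$ edges. It is built with $O(R)$ evaluations and $O(nR)$ operations. Karp's algorithm, with the cycle extraction of \cite{chaturvedi}, takes $O(|V||E|)=O(R^2)$ operations. For integer weights, \cite[Theorem 3]{bcf} finds a minimum mean cycle in expected time $O((|E|+|V|\log\log|V|)\log^2|V|\log(|V|W))$. Theorem \ref{thm:upper} now gives 1), 2), and the last sentence.

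For 3), the cost $g\equiv1$ has optimal value one. Changing it to zero at a single recurrent state $y\in\cR(x_0)$ makes the optimal value smaller than one. When run on $g\equiv1$, the algorithm must therefore evaluate the cost at $y$ with probability at least $1/3$. Sum over $y$ and apply Theorem \ref{thm:lower}.
\end{IEEEproof}

By the same argument, the ensembles of Theorem \ref{thm:threshold} that are not ordered require superpolynomially many evaluations w.h.p.

\begin{remark}
Theorem \ref{thm:upper} covers every switching sequence, so it also applies when the switching is random. Consider a probabilistic Boolean network that selects one of the $z$ subsystems independently at each step, with rational probabilities and no further noise. Started at $x_0$, it is a Markov decision process on $\cR(x_0)$. For rational costs, its average-cost problem is solved by linear programming \cite[Chapter 9]{puterman}. Under the assumptions of Theorem \ref{thm:upper}, this takes polynomial time w.h.p. An extension to such networks is raised in the conclusion of \cite{gao}.
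\end{remark}

\section{Comparison with Existing Methods}\label{sec:compare}

Table \ref{tbl:compare} lists running times for a fixed action set, counting an evaluation of the cost or constraints as one operation. The first three rows hold for every network. The last two hold w.h.p.\ for ordered ensembles, so they are consistent with the hardness result of \cite{akutsu}. Unlike the polynomial algorithms of \cite{akutsu}, they do not need tree-structured wiring. Algorithm \ref{alg} is exact on every network, and only its running time depends on the network being typical.

\begin{table}[htb]
\centering
\caption{Time for Exact Average-Cost Optimal Control}\label{tbl:compare}
\begin{tabular}{lll}
\toprule
Method & Networks & Time\\
\midrule
Floyd-like \cite{li} & all & $O(16^n)$\\
OSTG and Karp \cite{gao} & all & $O(4^n)$\\
OSTG and \cite{bcf}, integer costs & all & $2^nn^{O(1)}\log W$\\
Theorem \ref{thm:control}, real costs & random, ordered & $n^{\max\{D+1,2D\}+o(1)}$\\
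Theorem \ref{thm:control}, integer costs & random, ordered & $n^{D+1+o(1)}\log W$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Take Kauffman's two-input ensemble from Example \ref{ex:kauffman} with a common bias $p$. It is separated and forcing, so the theorems cover every $p\in(0,1)$. For $p\ne1/2$,
\[
D=\frac{\ln(zM)}{-\ln(4p(1-p))}.
\]
With two actions, the biases $0.1$, $0.2$, $0.3$, and $0.4$ give $D\approx0.68$, $1.55$, $3.98$, and $16.98$. For $p=0.1$, a large network thus has fewer reachable states than nodes. At the critical value $p=1/2$, the reachable set is superpolynomial.
\end{example}

\section{Conclusion}\label{sec:conclusion}

This paper explained, for random SBCNs with fixed in-degree and a fixed action set, why the reachable set can be far smaller than the state space. In the ordered phase it has w.h.p.\ at most $n^{D+o(1)}$ elements, where $D$ solves Moran's equation in the average sensitivities, and average-cost optimal control takes polynomial time. For separated ensembles the exponent is exact. For separated ensembles that have an ordered action or are forcing, polynomial size is lost exactly at the boundary of the ordered phase.

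The results are asymptotic, and the error terms in our proofs decay slowly. They give no numerical guarantee for a particular biological network, and the lower bound on evaluations concerns black-box costs only. We have not treated ensembles that are not forcing and have no ordered action, which include those where every action is chaotic. We expect their reachable sets to be superpolynomial when the actions are separated. Nonuniform wiring and a growing number of inputs also deserve further study.

\end{document}
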